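\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{High-dimensional sufficient dimension reduction with endogeneity:\\ the price of the first stage without the linearity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
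Sliced inverse regression can be combined with instrumental variables to estimate a sparse dimension reduction subspace from endogenous covariates. The existing guarantee requires a linear first stage and the linearity condition. Its order is $r\{s\log(pq)/n\}^{1/2}$, where $s$ of $p$ covariates are active and each covariate depends on $r$ of $q$ instruments. We construct a three-stage estimator that needs neither requirement. Write $\eps_n=\{s\log(ep/s)/n\}^{1/2}$, and suppose that some first stage estimator has accuracy $\delta=\eps_n^{1/m}$. Under Gaussian errors and non-degeneracy conditions, the error of our estimator is at most $C^m\eps_n$, whenever $\delta$ lies between $\eps_n$ and a fixed negative power of $\log(1/\eps_n)$. We also prove a minimax lower bound $ce^{cm}\eps_n$ when only the accuracy of the first stage is known. In this setting the exogenous rate $\eps_n$ is therefore attainable exactly when $\delta$ is bounded by a positive power of $\eps_n$. For a sparse linear first stage, it is attained once $rs\log(pq)\le n^{1-a}$ for some $a>0$.
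\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) summarizes the effect of covariates $X\in\R^p$ on an outcome $y$ by a few linear combinations. It is commonly expressed through the multiple index model
\[
y=f(B^\top X,\varepsilon),
\]
in which the link $f$ is unknown and the aim is to estimate the column space of the $p\times d$ matrix $B$. The standard method is sliced inverse regression (SIR; Li, 1991). Suppose that $X$ is independent of $\varepsilon$ and satisfies the linearity condition, and that $B$ has $s$ non-zero rows. The minimax rate at fixed signal strength is then
\[
\eps_n=\{s\log(ep/s)/n\}^{1/2};
\]
see Lin et al.\ (2019, 2021).

Omitted variables and measurement error make $X$ and $\varepsilon$ dependent. For this situation, Nghiem et al.\ (2024) introduced the two-stage lasso SIR estimator, which applies lasso SIR to the fitted values from a sparse regression of $X$ on instruments $Z\in\R^q$. Their main result bounds the subspace error by a quantity of order at least $r\{s\log(pq)/n\}^{1/2}$, where $r$ is the first stage sparsity. We know of no sharper published bound for this model. The result needs $E(X\mid Z)$ to be linear in $Z$ and to satisfy a linearity condition, and the first stage error enters it at first order. The authors list a non-linear first stage as a topic for further work.

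In this article we remove both linearity requirements and determine how much the first stage then costs. If the first stage has accuracy $\delta=\eps_n^{1/m}$ and the errors are Gaussian, our estimator has error at most
\[
C^m\eps_n=\eps_n^{\,1-\log C/\log(1/\delta)}
\]
(Theorem \ref{thm:main}). Here $m$ may diverge, and Theorem \ref{thm:lower} shows that exponential growth in $m$ is unavoidable. In the sparse linear model we obtain the optimal rate $\eps_n$, which involves neither $r$ nor $q$ (Corollary \ref{cor:linear}). The estimator refines a pilot by convex programs. The pilot takes polynomial time for monotone single index models, and for multiple index models in which SIR is approximately valid. In the remaining cases it uses exhaustive search.

High-dimensional instrumental variable theory has concentrated on linear outcome models, with a linear first stage (Lin et al., 2015; Gold et al., 2020) or an additive one (Niu et al., 2022). Li and Guo (2020) study non-linear outcomes using control functions. For exogenous covariates, the linearity condition was removed in fixed dimension by Xia et al.\ (2002), Li and Dong (2009) and Ma and Zhu (2012), and for sparse monotone models by Dai et al.\ (2021). Under endogeneity the relevant index is a generated covariate in the sense of Mammen et al.\ (2012).

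The closest work on tolerating a slow first stage concerns higher-order orthogonality (Mackey et al., 2018; Bonhomme et al., 2024, 2026). In particular, Jin et al.\ (2025) obtain error $O(n^{-1/2}+\delta^k)$ for the scalar coefficient of a partially linear model, when the treatment noise is independent of the covariates and has a non-zero $(k+1)$th cumulant. We also exploit independence of the first stage noise. Our target, however, is a high-dimensional subspace inside an unknown link, Gaussian noise is allowed, and we bound the cost of a growing order from both sides. The lower bound is set in the structure-agnostic framework of Balakrishnan et al.\ (2023).

We use the following notation. The Euclidean norm of a vector and the Frobenius norm of a matrix are both written $\norm{\cdot}$. For either kind of array, $|A|_1$ and $|A|_\infty$ are the entrywise $\ell_1$ and maximum norms, and $\norm{A}_{(s)}$ is the Euclidean norm of the $s$ entries of largest magnitude. The sub-Gaussian and sub-exponential norms are $\norm{\cdot}_{\psi_2}$ and $\norm{\cdot}_{\psi_1}$. We write $E_n$ for the average over the subsample in use, and $\varphi,\Phi$ for the standard normal density and distribution function. Let $\cB$ be the set of $p\times d$ matrices with orthonormal columns and at most $s$ non-zero rows. For $A,B$ with orthonormal columns, put $\cP(B)=BB^\top$ and $\dist(A,B)=\min_O\norm{A-BO}$, the minimum being over orthogonal $O$. Then $\dist(A,B)\le\norm{\cP(A)-\cP(B)}\le\sqrt2\dist(A,B)$. The \emph{rounding} of a $p\times d$ matrix is the element of $\cB$ obtained by keeping its $s$ longest rows and taking an orthonormal polar factor of that block.

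\section{SIR, endogeneity and the linearity condition}

We first describe the model and the existing guarantee, and then illustrate why a different estimator is needed.

\subsection{Review of two-stage lasso SIR}

We observe $n$ independent copies of $(y,X,Z)$, where
\begin{equation}\label{eq:model}
y=f(B^\top X,\varepsilon),\qquad X=W+U,\qquad W=\mu(Z),\qquad Z\perp(U,\varepsilon).
\end{equation}
Here $B\in\cB$, $p\ge2$, $E(U)=0$, the maps $f$ and $\mu$ are measurable, and $\varepsilon$ may be a vector. Put $T=B^\top W$ and $\Sigma_W=E(WW^\top)$. Fix a map $\phi$ with values in $[0,1]^H$, such as the indicators of $H$ slices of the outcome. By independence,
\[
E\{\phi(y)\mid Z\}=g(T),\qquad g(t)=E[\phi\{f(t+B^\top U,\varepsilon)\}].
\]
We write $G(t)$ for the $H\times d$ Jacobian of $g$.

Nghiem et al.\ (2024) take $\mu(Z)=\Gamma^\top Z$, where the columns of $\Gamma$ are $r$-sparse. They assume that $E(W\mid B^\top X)$ is linear, that coverage and sliced stability conditions hold, and that $rs\{\log(pq)/n\}^{1/2}\to0$. Their Theorems 2 and 4(a) state that, with high probability,
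\begin{equation}\label{eq:old}
\norm{\cP(\hat B)-\cP(B)}\le C\frac{\sqrt s}{\kappa_2}\left(\rho_1\sqrt{\frac{\log q}{n}}+\rho_2\,r\sqrt{\frac{\log pq}{n}}\right).
\end{equation}
Here $\kappa_2$ is a restricted eigenvalue, while $\rho_1$ and $\rho_2$ involve matrix $1$-norms of certain projections.

\subsection{Inconsistency of two-stage SIR without linearity}

The familiar bias of SIR for non-elliptical covariates persists even when $\Gamma$ is known. Let $W=Z$ be uniform on $[-\sqrt3,\sqrt3]^2$, let $B=\beta=(3/5,4/5)^\top$, and let $y=1\{\beta^\top X+\varepsilon>0\}$ with $(U,\varepsilon)$ centered Gaussian. Then $E(y\mid Z)=\Phi(T/\sigma)$, where $\sigma^2=\mathrm{Var}(\beta^\top U+\varepsilon)$. Since $E(Z_jT^3)=3\beta_j-6\beta_j^3/5$, Taylor's formula gives
\[
E(Z_jy)/\beta_j=\varphi(0)\{\sigma^{-1}-(1/2-\beta_j^2/5)\sigma^{-3}\}+O(\sigma^{-5}).
\]
For large fixed $\sigma$ the two ratios differ. The population SIR direction $\Sigma_W^{-1}E(Wy)$ is then not parallel to $\beta$.

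\section{A three-stage estimator}\label{sec:estimator}

The construction rests on the following identity. For any fixed $\tilde B\in\cB$ and any polynomial $\omega$ on $\R^d$, independence of $U$ and $Z$ gives
\begin{equation}\label{eq:bridge}
E\{\omega(\tilde B^\top X)\mid Z\}=(\cS\omega)(\tilde B^\top W),\qquad(\cS\omega)(t)=E\{\omega(t+\tilde B^\top U)\}.
\end{equation}
The map $\cS$ is a bijection on the polynomials of degree at most $K$. Thus every Taylor polynomial of $g$, evaluated at the unobserved index $\tilde B^\top W$, has an unbiased counterpart in the observed index $\tilde B^\top X$. This device comes from the measurement error literature (Stefanski, 1989; Hausman et al., 1991). We use the fitted index to decide which Taylor polynomial applies and to supply instruments. The distribution of $U$ is never estimated.

Divide the sample into thirds. In stage 1, use the first third to compute any estimator $\hat\mu$, and set $\hat W=\hat\mu(Z)$. In stage 2, use the second third to compute a pilot $\hat B_0\in\cB$; three choices are given in Section \ref{sec:pilot}. In stage 3, split the last third into $2J$ equal folds and perform $J$ updates, each on two new folds. The tuning parameters $K,\ell,M,\eps,\lambda_1,\dots,\lambda_J$ are specified in Theorem \ref{thm:main}.

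Let $Q\subset\R^d$ be the centered ball of a fixed radius $\varrho$. A \emph{cell} is a half-open cube $I\subset Q$ of the grid $\ell\mathbb Z^d$, and $t_I$ is its center. Let $b_I(t)$ be the vector of product Legendre polynomials of total degree at most $K$, orthonormal under the uniform distribution on $I$, and set to zero outside $I$. Let $\pi(x)$ be the vector of monomials $\pi_\alpha(x)=x^\alpha/\sqrt{\alpha!}$ with $|\alpha|\le K$. Clipping each entry to $[-\eps^{-1/8},\eps^{-1/8}]$ defines $\pi^\circ(x)$.

For update $j$, write $\tilde B=\hat B_{j-1}$ and $\tilde T=\tilde B^\top\hat W$. On the first fold, compute the following for every cell $I$:
\begin{enumerate}
\item[(i)] the least squares coefficient $\hat\Pi_I=E_n\{\hat Wb_I(\tilde T)^\top\}[E_n\{b_I(\tilde T)b_I(\tilde T)^\top\}]^{-1}$, using a generalized inverse if necessary;
\item[(ii)] the Jacobian $\hat G_I$ at $t_I$ of the least squares polynomial fit of $\phi(y)$ on $b_I(\tilde T)$;
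\item[(iii)] a minimizer $\hat\Theta_I$, subject to $|\Theta|_\infty\le M$, of
$\norm{E_n[b_I(\tilde T)\{\phi(y)-\Theta^\top\pi^\circ(\tilde B^\top X)\}^\top]}$.
\end{enumerate}
For an observation in the second fold with $\tilde T\in I$, define
\[
\tilde y=\phi(y)-\hat\Theta_I^\top\pi^\circ(\tilde B^\top X),\qquad \check W=\hat W-\hat\Pi_Ib_I(\tilde T),\qquad\hat G=\hat G_I.
\]
All three are zero if $\tilde T$ lies in no cell. On this fold, form
\[
\hat\zeta=E_n(\check W\tilde y^\top\hat G),\qquad\hat\cM(A)=E_n(\check W\check W^\top A\hat G^\top\hat G)+\tilde B\tilde B^\top A .
\]
Then $\hat B_j$ is the rounding of a solution to
\begin{equation}\label{eq:update}
\min_{A\in\R^{p\times d}}|A|_1\quad\text{subject to}\quad\norm{\hat\zeta-\hat\cM(A-\tilde B)}_{(s)}\le\lambda_j ,
\end{equation}
and the final estimator is $\hat B=\hat B_J$. The linearization and the partialling out follow Xia et al.\ (2002) and Robinson (1988). Program \eqref{eq:update} is a variant of the Dantzig selector of Cand\`es and Tao (2007).

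\section{Theoretical analysis}

The quantities $d,H,\varrho$, together with $L\ge1$ and $\kappa>0$ below, are fixed. Generic positive constants $c,C$ depend only on these and on other bounds declared to be fixed. All other quantities may vary with $n$.

\begin{condition}\label{c:tail}
For every unit vector $v$, $\norm{v^\top W}_{\psi_2}\le L$ and $\norm{v^\top U}_{\psi_2}\le L$.
\end{condition}

\begin{condition}\label{c:smooth}
For every $k\ge1$, each derivative of a component of $g$ along $k$ unit vectors is bounded by $L^k\sqrt{k!}$.
\end{condition}

\begin{condition}\label{c:signal}
The smallest eigenvalue of $\int_QG(t)^\top G(t)\,dt$ is at least $\kappa$.
\end{condition}

\begin{condition}\label{c:spread}
Let $C_0=6L\{dH\vol(Q)/\kappa\}^{1/2}$. There is a resolution $h\ge0$ such that
\[
E\{(v^\top W-a)^21(T\in\cO)\}\ge\kappa\vol(\cO)(\norm v^2+a^2)
\]
for every ball $\cO\subset Q$ of radius at least $h$, every $a\in\R$, and every $v$ with $B^\top v=0$ and $|v|_1\le C_0\sqrt s\norm v$.
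\end{condition}

Condition \ref{c:smooth} makes $g$ analytic. For a fixed $g$, Condition \ref{c:signal} therefore says only that $g$ is not constant along any direction. It allows the symmetric links that the coverage condition of SIR excludes. Condition \ref{c:spread} is a restricted eigenvalue condition within slices of the index, and taking $h>0$ accommodates discrete instruments. Two of the pilots use the following stronger version.

\begin{condition}\label{c:density}
For every $V\in\R^{p\times k}$ with $k\le2d$ orthonormal columns, $\Pr(V^\top W\in A)\ge\kappa\vol(A)$ for all Borel subsets $A$ of the centered ball of radius $2\varrho$ in $\R^k$.
\end{condition}

\begin{proposition}\label{prop:examples}
The following statements hold for suitable fixed constants.
\begin{enumerate}
\item[(a)] If $(B^\top U,\varepsilon)$ is Gaussian and $\mathrm{Cov}(B^\top U\mid\varepsilon)\succeq\tau^2I_d$ for a fixed $\tau>0$, then Condition \ref{c:smooth} holds for every measurable $f$.
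\item[(b)] Condition \ref{c:density} implies Condition \ref{c:spread} with $h=0$. It holds for every centered log-concave $W$ such that the eigenvalues of $\Sigma_W$ lie between fixed positive constants.
\item[(c)] Let $W=\Gamma^\top Z$, where the eigenvalues of $\Gamma^\top\Gamma$ lie between fixed positive constants. Let the coordinates of $Z$ be independent, with mean zero, variance one and sub-Gaussian norm at most $L$. Let $\vartheta$ be the largest row norm of $\Gamma B$. Then Condition \ref{c:spread} holds with $h=C\vartheta^{1/(d+3)}$. Under Condition \ref{c:smooth}, also
$\norm{E\{W\phi(y)^\top\}-\Sigma_WB\,E\{G(T)\}^\top}\le C\vartheta$.
\end{enumerate}
\end{proposition}

Our assumptions and those behind \eqref{eq:old} are not formally nested, since we add smoothness, spread and a joint tail bound on $U$. However, the sufficient condition for linearity offered by Nghiem et al.\ (2024) is ellipticity of $(X,Z)$. Together with independence of $Z$ and a non-degenerate $U$, this forces normality. Parts (a) and (b) cover the well-conditioned Gaussian model, and part (c) includes binary instruments.

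\subsection{First stage results}

We say that $\hat\mu$ has \emph{accuracy} $\delta$ if $\norm{v^\top(\hat W-W)}_{\psi_2}\le\delta$ for every $s$-sparse unit vector $v$. The norm is taken over a new $Z$, with $\hat\mu$ held fixed. Nothing else about the first stage is used later. For example, a nonparametric estimator with $\sup_z|\hat\mu(z)-\mu(z)|_\infty\le a$ has accuracy $Ca\sqrt s$. For the linear first stage, we record a consequence of standard lasso theory.

\begin{theorem}\label{thm:first}
Assume Condition \ref{c:tail}, and let $\mu(Z)=\Gamma^\top Z$ with $r$-sparse columns. Suppose that $\norm{u^\top Z}_{\psi_2}\le L$ and $E(u^\top Z)^2\ge\kappa$ for all unit $u$, and that $r\log(pq)\le cn$. Then, with probability at least $1-C/(pq)$, the columnwise lasso with penalty $C\{\log(pq)/n\}^{1/2}$ has accuracy $C\bar\delta$, where
\[
\bar\delta=\{rs\log(pq)/n\}^{1/2}.
\]
\end{theorem}

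\subsection{Second stage results}\label{sec:pilot}

Suppose that $\hat\mu$ has accuracy $\delta_1$. The pilot only needs an error bounded by some power of $\delta_1$, and any of the following can be used.

\emph{(a) SIR pilot.} For $j\le H$, let $\hat v_j$ minimize $|v|_1$ subject to $\norm{E_n[\hat W\{\phi_j(y)-\hat W^\top v\}]}_{(s)}\le C\delta_1$. Round the matrix of the $d$ leading left singular vectors of $(\hat v_1,\dots,\hat v_H)$. This is a variant of two-stage lasso SIR.

\emph{(b) Monotone pilot, for $d=1$.} Put $w=\delta_1^{1/5}$ and $k_0=\lceil w^{-4}\rceil$. Arrange the observations in disjoint pairs, marking the second member by a prime, and split the pairs into $k_0$ equal batches. On batch $k$ define
\[
\hat F_k(v)=E_n\big[\{\phi_1(y)-\phi_1(y')\}\{1-|v^\top(\hat W-\hat W')|/w\}_+(\hat W-\hat W')\big].
\]
Start from $v_1=0$, and let $v_{k+1}$ be the Euclidean projection of $v_k+w^2\hat F_k(v_k)$ onto $\mathcal K=\{v:\norm v\le1,\ |v|_1\le\sqrt s\}$. Round a leading eigenvector of $k_0^{-1}\sum_{k\le k_0}v_kv_k^\top/\norm{v_k}^2$, where terms with $v_k=0$ count as zero. The iteration is modeled on Kalai and Sastry (2009). The localization to a band and the form of Condition \ref{c:density} follow Diakonikolas et al.\ (2020).

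\emph{(c) Least squares pilot.} Put $w=\delta_1^{1/(d+2)}$. Minimize $E_n\norm{\phi(y)-\tilde g(A^\top\hat W)}^2$ over $A$ and $\tilde g$ in two smallest $w$-nets. The first is a net of $\cB$. The second is a net of the maps $\R^d\to[0,1]^H$ with $L$-Lipschitz components, in the uniform norm on the centered ball of radius $1/w$.

\begin{theorem}\label{thm:pilot}
Assume Conditions \ref{c:tail} and \ref{c:smooth}, and let $\eps_n\le\eps\le\delta_1\le c$. Each of the following holds for the corresponding pilot with probability at least $1-Ce^{-n\eps^2}$.
\begin{enumerate}
\item[(a)] Suppose that $v^\top\Sigma_Wv\ge\kappa\norm v^2$ whenever $|v|_1\le2\sqrt s\norm v$. Suppose also that $\norm{E\{W\phi(y)^\top\}-\Sigma_WBD}_{(s)}\le\delta_1$ for some $D\in\R^{d\times H}$ with $d$ singular values in $[\kappa,L]$. Then $\dist(\hat B_0,B)\le C\delta_1$.
\item[(b)] Suppose that Condition \ref{c:density} holds, $d=1$, $g_1$ is non-decreasing, and $g_1'\ge\kappa$ on $Q$. Then $\dist(\hat B_0,B)\le C\delta_1^{1/10}$.
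\item[(c)] Under Conditions \ref{c:signal} and \ref{c:density}, $\dist(\hat B_0,B)\le C\delta_1^{1/(d+2)}$.
\end{enumerate}
\end{theorem}

\subsection{Third stage results}

We can now state the main result, which holds conditionally on the first two stages.

\begin{theorem}\label{thm:main}
Assume model \eqref{eq:model} and Conditions \ref{c:tail}--\ref{c:spread}. There are constants $C_1,C_2,C_3,C,c$ for which the following holds. Let
\begin{equation}\label{eq:range}
\eps_n\le\eps\le\delta\le c\{\log(e/\eps)\}^{-C_3},\qquad\delta\le c,\qquad m=\frac{\log(1/\eps)}{\log(1/\delta)} .
\end{equation}
Suppose that $\hat\mu$ has accuracy $\delta$, that $\dist(\hat B_0,B)\le\delta$, and that $h\le\delta$. Choose
\[
\ell=\delta^{1/\{100(d+1)\}},\quad K=\lceil100(d+1)m\rceil,\quad J=2K,\quad\lambda_j=C_2^KM\eps+\delta\ell^{j/2},
\]
with $M=C_1^K$ if $U$ is Gaussian and $M=(C_1\sqrt K)^K$ otherwise. Then, with probability at least $1-Ce^{-n\eps^2}$,
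\[
\norm{\cP(\hat B)-\cP(B)}\le
\begin{cases}C^m\eps&\text{if $U$ is Gaussian,}\\(Cm)^{Cm}\eps&\text{in general.}\end{cases}
\]
\end{theorem}

When $\eps=\eps_n$ and $\delta=n^{-a}$, the exponent $m$ is bounded. Thus any polynomial first stage rate suffices for the rate $\eps_n$, even one much slower than $n^{-1/4}$. Specializing to the first stage of Nghiem et al.\ (2024) gives a direct comparison with \eqref{eq:old}.

\begin{corollary}\label{cor:linear}
Assume the setting of Theorem \ref{thm:first}, Conditions \ref{c:smooth}--\ref{c:spread} with $h=0$, and the hypotheses of one part of Theorem \ref{thm:pilot} with $\delta_1=C\bar\delta$. Fix $k\ge1$, and let $\bar\delta$ be smaller than a constant depending on $k$. With probability at least $1-C/(pq)-C\{s/(ep)\}^s$, the suitably tuned estimator satisfies
\[
\norm{\cP(\hat B)-\cP(B)}\le C_k\left[\sqrt{\frac{s\log(ep/s)}n}+\left\{\frac{rs\log(pq)}n\right\}^{k/2}\right].
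\]
In particular, if $rs\log(pq)\le n^{1-a}$ for a fixed $a>0$, the error is at most $C_a\eps_n$ for large $n$. The last conclusion also holds, with the SIR pilot and $h>0$, for the instruments of Proposition \ref{prop:examples}(c), provided that $\vartheta\le n^{-a}$ and the $d$th singular value of $E\{G(T)\}$ is at least $\kappa$.
\end{corollary}

Already for $k=1$, this improves the order of \eqref{eq:old} by a factor $\sqrt r$. The sample size requirement also falls from $n\gg r^2s^2\log(pq)$ to $n\ge Crs\log(pq)$. If every non-zero row of $B$ is longer than twice the error bound, thresholding the row norms of $\hat B$ at that bound recovers the support, without a mutual incoherence condition.

\subsection{A minimax lower bound}

Let $\mathfrak P(\delta)$ be the following family of single index models. The instrument is $Z=(Z^0,Z^1)$, where $Z^0\sim N(0,I_p)$ and $Z^1$ is an independent uniform variable on $[0,1]$. The first stage is
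\[
X=Z^0+\Delta(Z)e_1+U,\qquad U\sim N(0,I_p),
\]
where $e_1$ is the first coordinate vector and $\Delta$ is an unknown measurable function with values in $[0,\delta]$. The vector $\beta$ is an unknown $s$-sparse unit vector. Put $\varepsilon_1=\varepsilon_0/4-\beta^\top U$, with $\varepsilon_0$ an independent standard normal variable. The outcome is $1\{\beta^\top X+\varepsilon_1>0\}$, flipped independently with probability $1/4$. With $\phi(y)=y$, we have
\[
g(t)=1/4+\Phi(4t)/2 .
\]
The estimator $\hat\mu(Z)=Z^0$ has accuracy $C\delta$ throughout this family.

\begin{theorem}\label{thm:lower}
Let $p\ge4$, $2\le s\le p$ and $\eps_n\le\delta\le\min\{1/e,1/\log(1/\eps_n)\}$. Put $m=\log(1/\eps_n)/\log(1/\delta)$. There is an absolute constant $c>0$ such that
\[
\inf_{\hat\beta}\sup_{\mathfrak P(\delta)}\Pr\left\{\norm{\cP(\hat\beta)-\cP(\beta)}\ge c\,e^{cm}\eps_n\right\}\ge\frac13 .
\]
Over the subfamily $\Delta\equiv0$, the same bound holds with $c\eps_n$ in place of $ce^{cm}\eps_n$. Conversely, under \eqref{eq:range} with $\eps=\eps_n$, the three-stage estimator with $\hat\mu(Z)=Z^0$ and the SIR pilot has error at most $C^m\eps_n$ with probability at least $1-Ce^{-n\eps_n^2}$, uniformly over $\mathfrak P(\delta)$.
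\end{theorem}

In the range \eqref{eq:range}, the minimax error thus exceeds $\eps_n$ by a factor exponential in $m$. It is of order $\eps_n$ if and only if $m$ stays bounded. The subfamily $\Delta\equiv0$ has a linear first stage with $r=1$, so the rate $\eps_n$ in Corollary \ref{cor:linear} cannot be improved either.

\section{Discussion}

We have shown that a sparse dimension reduction subspace can be estimated from endogenous covariates at the exogenous rate, without a linear first stage and without the linearity condition. When the first stage is too slow for this, the loss is exponential in $\log(1/\eps_n)/\log(1/\delta)$.

Several questions remain. The bases of the exponentials in Theorems \ref{thm:main} and \ref{thm:lower} differ. The factor $e^{cm}$ is proved necessary for an unstructured first stage, and we do not claim that it is necessary for a sparse linear one. The general pilot takes exponential time. The tuning parameters use $s$, $d$, $\delta$ and the constants in the conditions. Finally, the numerical exponents were chosen to keep the proofs short, and we have not studied finite sample performance.

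\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bonhomme, S., Jochmans, K., Newey, W. K., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Cand\`es, E. and Tao, T. (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. \emph{Annals of Statistics}, 35:2313--2351.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica}, 78:159--168.

Dai, R., Song, H., Barber, R. F., and Raskutti, G. (2021). Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.

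Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. In \emph{Conference on Learning Theory}.

Gold, D., Lederer, J., and Tao, J. (2020). Inference for high-dimensional instrumental variables regression. \emph{Journal of Econometrics}, 217:79--111.

Hausman, J. A., Newey, W. K., Ichimura, H., and Powell, J. L. (1991). Identification and estimation of polynomial errors-in-variables models. \emph{Journal of Econometrics}, 50:273--295.

Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. In \emph{Conference on Learning Theory}.

Li, B. and Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. \emph{Annals of Statistics}, 37:1272--1298.

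Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{Journal of the American Statistical Association}, 86:316--327.

Li, S. and Guo, Z. (2020). Causal inference for nonlinear outcome models with possibly invalid instrumental variables. arXiv:2010.09922.

Lin, Q., Li, X., Huang, D., and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. \emph{Annals of Statistics}, 49:1--20.

Lin, Q., Zhao, Z., and Liu, J. S. (2019). Sparse sliced inverse regression via lasso. \emph{Journal of the American Statistical Association}, 114:1726--1739.

Lin, W., Feng, R., and Li, H. (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. \emph{Journal of the American Statistical Association}, 110:270--288.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms}, 30:307--358.

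Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. \emph{Journal of the American Statistical Association}, 107:168--179.

Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. In \emph{International Conference on Machine Learning}.

Mammen, E., Rothe, C., and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. \emph{Annals of Statistics}, 40:1132--1170.

Nghiem, L. H., Hui, F. K. C., Muller, S., and Welsh, A. H. (2024). High-dimensional sliced inverse regression with endogeneity. arXiv:2412.15530.

Niu, Z., Gu, Y., and Li, W. (2022). Estimation and inference for high-dimensional nonparametric additive instrumental-variables regression. arXiv:2204.00111.

Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica}, 56:931--954.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics: Theory and Methods}, 18:4335--4358.

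Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Annals of Statistics}, 41:2905--2947.

Wainwright, M. J. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.

Xia, Y., Tong, H., Li, W. K., and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. \emph{Journal of the Royal Statistical Society Series B}, 64:363--410.
\par}

\appendix

\section{Technical proofs}

Let $\bS$ denote the unit $p$-vectors, or the unit $p\times d$ matrices, with at most $s$ non-zero entries. Sorting the entries of an array $A$ by magnitude and grouping them in blocks of size $s$ gives
\begin{equation}\label{eq:blocks}
A=\sum_ja_jA_j,\qquad A_j\in\bS,\qquad\sum_j|a_j|\le\norm A+|A|_1/\sqrt s .
\end{equation}
Hence bounds on seminorms and bilinear forms over $\bS$ extend, up to constants, to arrays with $\norm A\le C$ and $|A|_1\le C\sqrt s$. Next, taking a $1/4$-net on each support gives a subset of $\bS$ with at most $e^{Cn\eps_n^2}$ elements. The supremum over $\bS$ of the absolute value of a linear or bilinear form is at most twice its maximum over this net.

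We also need two elementary lemmas. All lemmas are proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:conc}
Let $E\xi^2\le\sigma^2$ and $\norm\xi_{\psi_1}\le R\sigma$ with $R\ge1$. The average of $n_1$ independent copies of $\xi$ satisfies $\Pr(|E_n\xi-E\xi|>\sigma x)\le2e^{-cn_1x^2}$ for $0<x\le R^{-3}$.
\end{lemma}

\begin{lemma}\label{lem:dantzig}
Let $A^*$ have at most $ks$ non-zero entries, with $k$ fixed. Let $\mathcal L$ be a linear map with $\langle A,\mathcal LA\rangle\ge c\norm A^2$ whenever $|A|_1\le2\sqrt{ks}\norm A$. If $A^*$ satisfies the constraint $\norm{\zeta-\mathcal LA}_{(s)}\le\lambda$, then every minimizer of $|A|_1$ under this constraint lies within $C\lambda$ of $A^*$. Moreover, rounding multiplies the distance to any element of $\cB$ by at most four.
\end{lemma}

\subsection{Proof of Proposition \ref{prop:examples}}

(a) In distribution, $(B^\top U,\varepsilon)=(V+\tau\xi,\varepsilon)$, where $\xi\sim N(0,I_d)$ is independent of $(V,\varepsilon)$. Thus $g(t)=E\,g^0(t+\tau\xi)$ for some $g^0$ with values in $[0,1]^H$. Differentiating the Gaussian density gives $\partial^\alpha g(t)=\tau^{-|\alpha|}E\{g^0(t+\tau\xi)\mathrm{He}_\alpha(\xi)\}$. The Hermite polynomial $\mathrm{He}_\alpha(\xi)$ has second moment $\alpha!$, so any $L\ge\sqrt d/\tau$ suffices.

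(b) Apply Condition \ref{c:density} to $V=(B,v/\norm v)$ and integrate over $\cO\times[-\varrho,\varrho]$. If $v=0$, use $V=B$. This proves the first assertion. For the second, projections of $W$ are log-concave, and an isotropic log-concave density on $\R^k$ is at least $2^{-8k}$ on the centered ball of radius $1/9$ (Lov\'asz and Vempala, 2007, Theorem 5.14). A linear change of variables completes the proof.

(c) Normalize $\norm v^2+a^2=1$, put $u=\Gamma v$, and let $\theta_j^\top$ be the rows of $\Gamma B$. Let $\cO$ have radius $\rho$. Choose a smooth $\chi$ with $0\le\chi\le1_\cO$ that equals one on the concentric ball of radius $\rho/2$ and has derivatives up to order three bounded by $C\rho^{-3}$. Set $F(z)=(u^\top z-a)^2\chi(B^\top\Gamma^\top z)$.

If $Z$ is standard normal, then given $T\in Q$ the variable $v^\top W$ has variance at least $c\norm v^2$ and mean at most $C\norm v$ in absolute value. Hence $EF(Z)\ge c\rho^d$ in that case. Since the first factor of $F$ is quadratic,
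\[
|\partial_j^3F(z)|\le C\rho^{-3}\vartheta\,(u_j^2+\norm{\theta_j}^2)\{1+(u^\top z)^2\}.
\]
Replace the coordinates of $Z$ by standard normal variables one at a time, as in Lindeberg's method. By Taylor's formula, $EF(Z)$ changes by at most $C\rho^{-3}\vartheta$ in total. This proves Condition \ref{c:spread} for $\rho\ge C\vartheta^{1/(d+3)}$.

Finally, expanding $g$ about $T-\theta_jZ_j$ gives $E\{Z_jg(T)\}=E\{G(T)\}\theta_j+O(\norm{\theta_j}^2)$. Stack these identities, multiply by $\Gamma^\top$, and use $\sum_j\norm{\theta_j}^4\le C\vartheta^2$. \qed

\subsection{Proof of Theorem \ref{thm:first}}

By Lemma \ref{lem:conc} and a net of $r$-sparse unit vectors, the following two statements hold with probability at least $1-C/(pq)$. First, $|E_n(ZU^\top)|_\infty\le C\{\log(pq)/n\}^{1/2}$. Second, the bilinear form of $(E_n-E)(ZZ^\top)$ is at most $C\{r\log(pq)/n\}^{1/2}$ on such vectors. By \eqref{eq:blocks} with $r$ in place of $s$, it follows that $E_n(u^\top Z)^2\ge\kappa\norm u^2/2$ whenever $|u|_1\le4\sqrt r\norm u$.

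Under this restricted eigenvalue bound, the lasso with penalty $\lambda\ge2|E_n(ZU^\top)|_\infty$ has Euclidean error at most $6\sqrt r\lambda/\kappa$ in each column (Wainwright, 2019, Theorem 7.13). For $v\in\bS$, we conclude that $\norm{v^\top(\hat W-W)}_{\psi_2}\le L\norm{(\hat\Gamma-\Gamma)v}\le C\sqrt{rs}\,\lambda$. \qed

\subsection{Proof of Theorem \ref{thm:pilot}}

(a) Test the moments $E(WW^\top)$ and $E\{W\phi(y)^\top\}$ against vectors in $\bS$. Replacing $W$ by $\hat W$ changes them by at most $C\delta_1$. By Lemma \ref{lem:conc} and the net, replacing $E$ by $E_n$ changes them by at most $C\eps$, with the stated probability. Thus each column of $BD$ is feasible, and $E_n(\hat W\hat W^\top)$ inherits the restricted eigenvalue bound. Lemma \ref{lem:dantzig} gives $\norm{(\hat v_1,\dots,\hat v_H)-BD}\le C\delta_1$.

Let $\hat P$ project onto the $d$ leading left singular vectors. By optimality of the truncated singular value decomposition, $\norm{(I_p-\hat P)BD}\le C\delta_1$. Hence $\norm{(I_p-\hat P)B}\le C\delta_1$, and rounding preserves this order.

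(b) Write $\beta=B$, $\xi=W-W'$, $x=T-T'$ and $\gamma=g_1(T)-g_1(T')$. For $v\in\mathcal K$, put
\[
\chi_v=(1-|v^\top\xi|/w)_+,\qquad F(v)=E(\gamma\chi_v\xi).
\]
Then $\norm{F(v)}\le C$. We have $\gamma x\ge0$ and $|\gamma|\le L|x|$. Considering the cases $|x|\ge2w$ and $|x|<2w$ separately gives $\gamma x-w|\gamma|\ge\gamma x/2-2Lw^2$. Therefore
\[
(\beta-v)^\top F(v)\ge E(\gamma x\chi_v)/2-2Lw^2 .
\]
Write $\beta=u_1\cos\theta+u_2\sin\theta$, where $u_1,u_2$ are orthonormal, $v$ is a multiple of $u_1$, and $\theta\in[0,\pi/2]$. For $v=0$, take $\theta=\pi/2$. By Condition \ref{c:density}, the event
\[
|u_1^\top W|\le\varrho/4,\qquad0\le u_1^\top\xi\le w/2,\qquad u_2^\top W,\ -u_2^\top W'\in[\varrho/4,\varrho/2]
\]
has probability at least $cw$. On this event $T,T'\in Q$, $x\ge(\varrho/2)\sin\theta$ and $\chi_v\ge1/2$. Consequently,
\begin{equation}\label{eq:drift}
(\beta-v)^\top F(v)\ge cw\sin^2\theta-2Lw^2 .
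\end{equation}

Replacing $W$ by $\hat W$ in $\chi_v\xi$ changes $F(v)$ by at most $C\delta_1/w$ in the norm $\norm\cdot_{(s)}$. Batch $k$ is independent of $v_k$ and contains at least $cnw^4$ pairs. Lemma \ref{lem:conc} therefore gives $\norm{\hat F_k(v_k)-F(v_k)}_{(s)}\le Cw^2$ for all $k$, except with probability $2k_0\exp(Cn\eps^2-cnw^8)$. This probability is at most $e^{-n\eps^2}$, because $w^8\ge\eps^2/w^2$.

Let $\theta_k$ be the angle associated with $v_k$. The projection inequality, \eqref{eq:blocks} and \eqref{eq:drift} give
\begin{align*}
\norm{v_{k+1}-\beta}^2&\le\norm{v_k-\beta}^2-\norm{v_{k+1}-v_k}^2+2w^2\hat F_k(v_k)^\top(v_{k+1}-\beta)\\
&\le\norm{v_k-\beta}^2-cw^3\sin^2\theta_k+Cw^4 .
\end{align*}
Summing over $k$ shows that the average of $\sin^2\theta_k$ is at most $Cw$. The averaged projection matrix is thus within $C\sqrt w$ of $\beta\beta^\top$. The projection onto its leading eigenvector is a nearest rank-one projection to that matrix, so it is also within $C\sqrt w$ of $\beta\beta^\top$. Rounding completes the proof.

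(c) The logarithms of the sizes of the two nets are at most $Cn\eps^2\log(1/w)$ and $Cw^{-2d}$. By Hoeffding's inequality, all empirical risks are within $C\eps w^{-d}\le Cw^2$ of their means, with the stated probability. Some pair in the nets has excess risk at most $Cw^2$. Since the fitted map $\hat g$ is Lipschitz, we obtain $E\norm{g(T)-\hat g(\hat B_0^\top W)}^2\le Cw^2$.

On the span of the columns of $B$ and $\hat B_0$, define $F(x)=g(B^\top x)-\hat g(\hat B_0^\top x)$. Condition \ref{c:density} gives $\int_{\norm x\le2\varrho}\norm{F(x)}^2dx\le Cw^2$. Let $\theta$ be the largest principal angle between the two column spaces, and suppose that $\theta>0$. The span contains a unit vector $u$ with $\hat B_0^\top u=0$ and $\norm{B^\top u}\ge\sin\theta$. For $0<a\le\varrho/2$,
\[
F(x+au)-F(x)=aG(B^\top x)B^\top u+O(a^2\norm{B^\top u}^2).
\]
Take $L^2$ norms over $\{x:\norm{B^\top x}\le\varrho,\ \norm{x-BB^\top x}\le\varrho\}$. Condition \ref{c:signal} yields $Cw\ge(ca-Ca^2)\norm{B^\top u}$. A small fixed $a$ now gives $\sin\theta\le Cw$. \qed

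\subsection{Proof of Theorem \ref{thm:main}}

We have $\eps^2\le\ell^K\le\eps$ and $K\le2\log(1/\eps)$. Take $C_3=100(d+1)(2d+6)$, and choose the constant $c$ in \eqref{eq:range} last. Then, for any given constant $C$, we may assume
\begin{equation}\label{eq:small}
CK^{2d+6}\le\ell^{-1},\qquad\log(1/\eps)\le\ell^{-1},\qquad C^KM\le\ell^{-K/6}\le\eps^{-1/3}.
\end{equation}
The core of the argument is the following description of one update.

\begin{lemma}\label{lem:update}
Assume the setting of Theorem \ref{thm:main}, with $C_1$ large enough. There is a constant $C_4\ge1$, not depending on $C_2$, with the following property. Let $\tilde B\in\cB$ be fixed, with $\eta=\dist(\tilde B,B)\le\sqrt\delta$, and let $\lambda\ge C_4\ell\eta+C_4^KM\eps$. With probability at least $1-3e^{-Kn\eps^2}$, the update with tuning parameter $\lambda$ returns a matrix $B^+$ with $\dist(B^+,B)\le C_4\lambda$.
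\end{lemma}

Take $C_2=2C_4$. We show by induction that $\eta_j=\dist(\hat B_j,B)\le C_4\lambda_j$, which is true for $j=0$. If it holds for $j$, then $\eta_j\le C_4(\eps^{2/3}+\delta)\le\sqrt\delta$ by \eqref{eq:small}. Since $\ell$ is small,
\[
C_4\ell\eta_j+C_4^KM\eps\le C_4^2\ell\,(C_2^KM\eps+\delta\ell^{j/2})+C_2^KM\eps/2\le\lambda_{j+1}.
\]
Lemma \ref{lem:update}, applied conditionally on the earlier folds, completes the induction.

The total failure probability is at most $6Ke^{-Kn\eps^2}\le6e^{-n\eps^2}$, because $n\eps^2\ge1$. Finally, $\lambda_J\le C_2^KM\eps+\eps$ and $K\le Cm$, which give both bounds. \qed

\subsection{Proof of Corollary \ref{cor:linear}}

Take $\eps=\max(\eps_n,\bar\delta^k)$, $\delta_1=C\bar\delta$ and $\delta=C\delta_1^{1/(d+10)}$. Theorems \ref{thm:first} and \ref{thm:pilot} supply the hypotheses of Theorem \ref{thm:main}. For small $\bar\delta$, the range condition \eqref{eq:range} holds and $m\le Ck$. This proves the displayed bound. If $\bar\delta^2\le n^{-a}$ and $k\ge1/a$, then $\bar\delta^k\le n^{-1/2}\le\eps_n$. For the last assertion, repeat the argument with $\bar\delta+\vartheta$ in place of $\bar\delta$, using Proposition \ref{prop:examples}(c). \qed

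\subsection{Proof of Theorem \ref{thm:lower}}

For the upper bound, Conditions \ref{c:tail}--\ref{c:signal} follow from the form of $g$ and Proposition \ref{prop:examples}(a). Condition \ref{c:spread} holds with $h=2\delta$. To see this, restrict to the event that $\beta^\top Z^0$ lies in the middle half of $\cO$. Given this event, the mean of $(v^\top W-a)^2$ is at least $(\norm v^2+a^2)/2-\delta^2\norm v^2$. Since $\norm{W-Z^0}\le\delta$, Stein's identity verifies the hypotheses of Theorem \ref{thm:pilot}(a) with $\delta_1=C\delta$. Now apply Theorem \ref{thm:main} with $C\delta$ in place of $\delta$, which at most doubles $m$.

For the lower bound, we cancel the score for $\beta$ by changing the conditional law of $\Delta$. This is a quantitative version of the zero-information arguments used for mixture models, as in Chamberlain (2010). In this proof, write $g_1=g$ and $g_0=1-g$. For $x\in\R$ and $y\in\{0,1\}$, define
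\[
p_{t,z}(x,y)=\varphi(x-z)g_y(t+z),\qquad\dot p_t(x,y)=\varphi(x)g_y'(t),\qquad\norm u_\varphi^2=\sum_y\int\frac{u(x,y)^2}{\varphi(x)}\,dx .
\]

\begin{lemma}\label{lem:approx}
There are absolute constants $k_*$ and $c_*\in(0,1/2)$ with the following property. Let $k\ge k_*$ be an integer, $0<\delta\le1$, $z_j=j\delta/k$ and $\Xi=(k/\delta)^k$. Then there are measurable functions $w_0,\dots,w_k$ such that, for all $t\in\R$,
\[
\sum_{j=0}^kw_j(t)=0,\qquad\sum_{j=0}^k|w_j(t)|\le2\Xi,\qquad\Big\|\dot p_t+\sum_{j=0}^kw_j(t)p_{t,z_j}\Big\|_\varphi\le Ce^{-c_*k}.
\]
\end{lemma}

By the sparse Varshamov--Gilbert construction (see Vu and Lei, 2013), there is a set $\mathcal V$ of at least two $(s-1)$-sparse unit vectors orthogonal to $e_1$, with mutual distances at least $c$ and $\log|\mathcal V|\ge cn\eps_n^2$. For $\eta\le1/2$, put $\beta_v=\sqrt{1-\eta^2}\,e_1+\eta v$. The projections $\cP(e_1)$ and $\cP(\beta_v)$, $v\in\mathcal V$, are mutually at least $c\eta$ apart.

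\underline{A latent first stage error.} Let $k=\lfloor m/7\rfloor$, and suppose first that $k\ge k_*$. Set $\eta=c'e^{c_*k}\eps_n$ for a small constant $c'$. Since $k\le\log(1/\eps_n)\le1/\delta$, we have $\Xi\le\delta^{-2k}$. Hence $\eta\Xi^3\le c'\delta^{m-7k}\le c'$.

For the moment, treat $\Delta$ as an unobserved random variable. Put $t=Z^0_1$, $\xi=v^\top Z^0$ and $\bar\xi=\xi1(|\xi|\le\Xi)$. Under $P_0$, let $\beta=e_1$ and $\Pr(\Delta=z_j\mid Z)=a_j$, where $a_j=1/\Xi$ for $j\ge1$ and $a_0=1-k/\Xi\ge1/2$. Under $P_v$, let $\beta=\beta_v$ and
\[
\Pr(\Delta=z_j\mid Z)=a_j+\eta\bar\xi w_j(t).
\]
These are probabilities, because $2\eta\Xi^2\le1/\Xi$.

Given $(Z,\Delta)$, the outcome is independent of $U$. The hypotheses therefore differ only in the conditional density of $(x,y)$ given $Z$, where $x=X_1-Z_1^0$. Call these densities $f_0$ and $f_v$, and put
\[
u_j=\varphi(x-z_j)\,g_y\{\sqrt{1-\eta^2}(t+z_j)+\eta\xi\}-p_{t,z_j}.
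\]
Then
\[
f_v-f_0=\sum_ja_ju_j+\eta\bar\xi\sum_jw_jp_{t,z_j}+\eta\bar\xi\sum_jw_ju_j .
\]
With $Y=1+|t|+\xi^2$, Taylor's formula gives $\norm{u_j}_\varphi\le C\eta Y$ and $\norm{u_0-\eta\xi\dot p_t}_\varphi\le C\eta^2Y$. Also $|\xi-\bar\xi|\le\xi^2/\Xi$. Lemma \ref{lem:approx} now yields
\[
\norm{f_v-f_0}_\varphi\le C\eta Y^2(e^{-c_*k}+k/\Xi+\eta\Xi)\le C\eta Y^2e^{-c_*k}.
\]
Since $f_0\ge\varphi(x)/8$, the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(P_v^n,P_0^n)\le8nE\norm{f_v-f_0}_\varphi^2\le Cn\eta^2e^{-2c_*k}\le\alpha\log|\mathcal V|,\qquad\alpha=1/100,
\]
when $c'$ is small.

Under such a divergence bound, Theorem 2.5 of Tsybakov (2009) states that every estimator errs by at least half the minimum separation, under some hypothesis, with probability at least
\[
\frac{\sqrt{|\mathcal V|}}{1+\sqrt{|\mathcal V|}}\left(1-2\alpha-\sqrt{\frac{2\alpha}{\log|\mathcal V|}}\right)>0.4 .
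\]

\underline{Making the error a function of the instruments.} Split $[0,1]$ into $100n^2$ equal bins, and attach an independent uniform random number to each bin. Define $\Delta(Z)$ as the quantile of its prescribed conditional law given $Z^0$, evaluated at the number attached to the bin containing $Z^1$. Every realization of these numbers gives a member of $\mathfrak P(\delta)$.

When the $n$ observations occupy different bins, the numbers they use are independent. The resulting mixture is thus within total variation distance $1/100$ of $P_v^n$, and likewise for $P_0^n$. The supremum of the error probability over $\mathfrak P(\delta)$ is at least its average under any mixture, and so exceeds $1/3$.

Finally, take $\Delta\equiv0$ and $\eta=c'\eps_n$. Then $\norm{f_v-f_0}_\varphi=\norm{u_0}_\varphi\le C\eta Y$, and the same testing argument gives the lower bound $c\eps_n$. This also covers the case $k<k_*$, in which $m$ is bounded. \qed

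\section{Additional derivations}\label{app:B}

\subsection{Proofs of Lemmas \ref{lem:conc} and \ref{lem:dantzig}}

For Lemma \ref{lem:conc}, rescale so that $\sigma=1$. For $|u|\le cR^{-3}$, expanding the exponential gives
\[
Ee^{u(\xi-E\xi)}\le1+u^2/2+C(|u|R)^3\le e^{u^2}.
\]
Apply Chernoff's bound with $u=\pm cx$.

For Lemma \ref{lem:dantzig}, let $A$ be the difference between the minimizer and $A^*$. By minimality, the $\ell_1$ norm of $A$ off the support of $A^*$ is at most its $\ell_1$ norm on that support. Hence $|A|_1\le2\sqrt{ks}\norm A$. Since $\norm{\mathcal LA}_{(s)}\le2\lambda$, \eqref{eq:blocks} gives $c\norm A^2\le2\lambda(1+2\sqrt k)\norm A$. Each of the two rounding operations selects a nearest point in a set containing $\cB$. Each therefore at most doubles the distance to an element of $\cB$. \qed

\subsection{Proof of Lemma \ref{lem:update}}

Put $N=\ell^{-(d+1)}$, so that $\eps\le\delta=N^{-100}$ and $\eta\le N^{-50}$. By \eqref{eq:small}, $N$ exceeds every fixed constant, $CK^2$, the number of cells, and the lengths of $b_I$ and $\pi$. We write $\nu$ for a quantity $C^KM\eps$, where $C$ may increase from line to line. Each fold has size $n_1\ge cn/K$. We abbreviate $b_I(\tilde T)$ to $b_I$.

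The conditions are invariant under rotation of $B$, so we may assume that $A^*=B-\tilde B$ has norm $\eta$. Then $\tilde B^\top B$ is symmetric, whence $\tilde B^\top A^*=-A^{*\top}A^*/2$ has norm at most $\eta^2$. Note also that $A^*$ has at most $2sd$ non-zero entries. Define
\[
\bar T=\tilde B^\top W,\qquad D=g(T)-g(\bar T),\qquad\Delta=\norm{T-\bar T}+\norm{\bar T-\tilde T},\qquad\cE=\{\Delta\le N^{-40}\}.
\]
We have $\norm D_{L^2}\le C\eta$ and $\norm\Delta_{\psi_2}\le CN^{-50}$. By \eqref{eq:small}, $\Pr(\cE^c)\le2\exp(-cN^{20})\le\eps^8$.

\medskip\noindent\underline{Step 1: Polynomials on a cell.}
For a polynomial $\fe$ of degree at most $K$, let $\norm\fe_I$ be the norm of its coefficients in the basis $b_I$. This is also its root mean square on $I$. The usual bound on Legendre polynomials gives $\norm{b_I}\le(K+1)^d\le N$.

We apply two classical inequalities in each coordinate. Chebyshev's extremal inequality shows that enlarging the cell by $\ell/K^2$ on every side multiplies the supremum of $\norm\fe$ by at most a constant. Markov's inequality for derivatives then bounds the Lipschitz constant of $\fe$ on the enlarged cell by
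\begin{equation}\label{eq:markov}
CK^2\ell^{-1}\sup_I\norm\fe\le N\norm\fe_I .
\end{equation}

Let $\fe$ be scalar with $\norm\fe_I=1$. Its supremum on $I$ is at least one, so $|\fe|\ge1/2$ on a ball in $I$ of radius $c\ell/K^2$. On $\cE$, the point $\tilde T$ lies in this ball whenever $T$ lies in the concentric ball of half the radius. Condition \ref{c:spread} with $v=0$ therefore gives
\begin{equation}\label{eq:gram}
\lambda_{\min}\{E(b_Ib_I^\top)\}\ge c(\ell/K^2)^d-\eps^8\ge N^{-1}.
\end{equation}

\medskip\noindent\underline{Step 2: Unbiased polynomials.}
Let $g_I$ be the Taylor polynomial of $g$ of degree $K$ at $t_I$. By Condition \ref{c:smooth}, on the enlarged cell,
\begin{equation}\label{eq:taylor}
\norm{g-g_I}\le(C\ell)^{K+1}\le C^K\eps .
\end{equation}
Moreover, $g_I(t_I+u)=\sum_\alpha a_\alpha\pi_\alpha(u)$ with $|a_\alpha|_\infty\le C^K$.

Let $\sum_\gamma c_\gamma z^\gamma$ be the Taylor series of $1/E\exp\{z^\top(t_I+\tilde B^\top U)\}$. On polynomials, the map $\omega\mapsto(\cS\omega)(t_I+\cdot)$ is the differential operator whose symbol is this moment generating function. Hence
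\[
\omega_I^*=\sum_{\alpha,\gamma}a_\alpha c_\gamma\partial^\gamma\pi_\alpha\qquad\text{satisfies}\qquad\cS\omega_I^*=g_I .
\]
The moment generating function is within $1/2$ of one on a complex polydisc of fixed radius. Cauchy's estimate thus gives $|c_\gamma|\le C^{|\gamma|}$. If $U$ is Gaussian, the reciprocal is entire and bounded by $Ce^{C\norm z^2}$. Using the polyradius $|\gamma|^{1/2}$ then gives $|c_\gamma|\le C^{|\gamma|}/\sqrt{\gamma!}$. Since
\[
\partial^\gamma\pi_\alpha=\Big\{\gamma!\binom\alpha\gamma\Big\}^{1/2}\pi_{\alpha-\gamma},\qquad\binom\alpha\gamma\le2^K,
\]
we obtain in both cases $\omega_I^*=\Theta_I^{*\top}\pi$ with $|\Theta_I^*|_\infty\le M$, provided that $C_1$ is large.

For $|\alpha|=k$ we have $\alpha!\ge k!/d^k$. Sub-Gaussian moment bounds therefore give
\begin{equation}\label{eq:moments}
\big\|\,|\pi(\tilde B^\top X)|_1\big\|_{L^{18}}\le C^K .
\end{equation}
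The same bound holds conditionally on $Z$ when $\norm{\bar T}\le\varrho+1$. Also, $|\pi_\alpha-\pi^\circ_\alpha|\le\eps|\pi_\alpha|^9$.

Now take any $\Theta$ with $|\Theta|_\infty\le M$, and put $\fe=g_I-\cS(\Theta^\top\pi)$. On $\{\tilde T\in I\}$, define $\rho$ by
\begin{equation}\label{eq:decomp}
E\{\phi(y)-\Theta^\top\pi^\circ(\tilde B^\top X)\mid Z\}=D+\fe(\tilde T)+\rho .
\end{equation}
By \eqref{eq:bridge},
\[
\rho=(g-g_I)(\bar T)+\{\fe(\bar T)-\fe(\tilde T)\}+\Theta^\top E\{(\pi-\pi^\circ)(\tilde B^\top X)\mid Z\}.
\]
On $\cE$, bound these three terms by \eqref{eq:taylor}, \eqref{eq:markov} and \eqref{eq:moments}, respectively. On $\cE^c$, definition \eqref{eq:decomp} gives directly
\[
\norm\rho\le C+CM\,E\{|\pi(\tilde B^\top X)|_1\mid Z\}+N\norm\fe_I .
\]
H\"older's inequality and $\Pr(\cE^c)\le\eps^8$ now show that
\begin{equation}\label{eq:rho}
\norm\rho\le\rho_0+\rho_1\norm\fe_I,\qquad\norm{\rho_0}_{L^2}\le\nu,\qquad\norm{\rho_1}_{L^2}\le2N^{-39},
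\end{equation}
for random variables $\rho_0,\rho_1$ that depend on neither $I$ nor $\Theta$.

\medskip\noindent\underline{Step 3: The first fold.}
Apply Lemma \ref{lem:conc} entrywise, with $x=N\eps$ and $R\le C\eps^{-1/8}$. Take a union bound over the cells, the entries and the net. The failure probability is at most
\[
CN^3\exp(Cn\eps^2-cN^2n\eps^2/K)\le e^{-Kn\eps^2}.
\]
Outside this event, for all cells $I$, vectors $v\in\bS$ and admissible $\Theta$,
\begin{gather*}
\norm{(E_n-E)b_Ib_I^\top},\quad\norm{(E_n-E)b_I\phi(y)^\top},\quad\norm{(E_n-E)b_I\hat W^\top v}\ \le\ N^4\eps,\\
\norm{(E_n-E)b_I\pi^\circ(\tilde B^\top X)^\top\Theta}\le N^4\nu .
\end{gather*}
We condition on such a first fold. By \eqref{eq:gram}, the inverse of the sample Gram matrix has operator norm at most $2N$. We consider the three fitted quantities in turn.

(i) For $v\in\bS$, we have $\norm{v^\top\hat\Pi_I}\le CN^2\le N^3$. The normal equations and the deviation bounds give
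\begin{equation}\label{eq:orth}
\norm{E(b_I\check W^\top v)}\le N^8\eps,\qquad\norm{v^\top\check W}_{\psi_2}\le N^5 .
\end{equation}
Furthermore,
\[
E(v^\top\check W)^2=E(v^\top\check W\,v^\top\hat W)-\sum_Iv^\top\hat\Pi_IE(b_I\check W^\top v)\le C\norm{v^\top\check W}_{L^2}+N^{12}\eps ,
\]
so $\norm{v^\top\check W}_{L^2}\le C$.

(ii) Let $\hat g_I$ be the least squares polynomial. By \eqref{eq:taylor} and \eqref{eq:small}, $\norm{g_I}_I\le C$ and
\[
\norm{E[b_I\{\phi(y)-g_I(\tilde T)\}^\top]}\le N(C^K\eps+C\,E\Delta)\le CN^{-49}.
\]
The deviation bounds then give $\norm{\hat g_I-g_I}_I\le CN^{-48}$. By \eqref{eq:markov}, $\norm{\hat G_I-G(t_I)}\le\ell$. In particular, $\norm{\hat G}\le C$.

(iii) Let $\Upsilon(\Theta)=E[b_I\{\phi(y)-\Theta^\top\pi^\circ(\tilde B^\top X)\}^\top]$ and $\hat\fe_I=g_I-\cS(\hat\Theta_I^\top\pi)$. From \eqref{eq:gram}, \eqref{eq:decomp} and \eqref{eq:rho},
\[
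\norm{\Upsilon(\Theta_I^*)}\le N(C\eta+\nu),\qquad\norm{\Upsilon(\hat\Theta_I)}\ge(N^{-1}-2N^{-38})\norm{\hat\fe_I}_I-N(C\eta+\nu).
\]
Since $\Theta_I^*$ is feasible, $\norm{\Upsilon(\hat\Theta_I)}\le\norm{\Upsilon(\Theta_I^*)}+4N^4\nu$. Combining these inequalities gives
\begin{equation}\label{eq:ehat}
\norm{\hat\fe_I}_I\le N^6(\eta+\nu).
\end{equation}

\medskip\noindent\underline{Step 4: Bias.}
Let $\zeta$ and $\cM$ be the expectations of $\hat\zeta$ and $\hat\cM$ over the second fold. For a matrix $A\in\bS$, put $\chi=\hat GA^\top\check W$. This is a function of $Z$, and $\norm\chi_{L^2}\le C$. We have
\[
\langle A,\zeta-\cM A^*\rangle=E\big[\chi^\top\{E(\tilde y\mid Z)-\hat GA^{*\top}\check W\}\big]-\langle\tilde B^\top A,\tilde B^\top A^*\rangle .
\]
The last term is at most $\eta^2$ in absolute value. On $\{\tilde T\in I\}$, \eqref{eq:decomp} shows that the expression in braces equals
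\[
(D-\hat G_IA^{*\top}\hat W)+\rho+\{\hat\fe_I(\tilde T)+\hat G_IA^{*\top}\hat\Pi_Ib_I\}.
\]
By Taylor's formula and Step 3(ii), the first summand is bounded by
\[
C(\ell+\Delta)\norm{A^{*\top}W}+C\norm{A^{*\top}(\hat W-W)},
\]
which has $L^2$ norm at most $C\ell\eta$. By \eqref{eq:rho} and \eqref{eq:ehat}, the second summand has $L^2$ norm at most $\nu+2N^{-33}(\eta+\nu)$. Both bounds hold over the union of all cells.

On each cell, the third summand is a polynomial in $\tilde T$ with coefficient norm at most $CN^6(\eta+\nu)$. By \eqref{eq:orth}, its contribution summed over the cells is at most $CN\cdot N^8\eps\cdot N^6(\eta+\nu)\le\ell(\eta+\nu)$. Therefore
\begin{equation}\label{eq:bias}
\norm{\zeta-\cM A^*}_{(s)}\le C\ell\eta+\nu .
\end{equation}

\medskip\noindent\underline{Step 5: The second fold.}
The variable $\tilde y^\top\chi$ has $L^2$ norm at most $\sigma=C^KM$. On $\cE$, this follows from the conditional form of \eqref{eq:moments} and $\norm\chi_{L^2}\le C$. On $\cE^c$, it follows from H\"older's inequality, \eqref{eq:moments} and \eqref{eq:orth}. Because of the clipping, the $\psi_1$ norm of this variable is at most $\sigma\eps^{-1/8}N^6\le\sigma\eps^{-1/4}$.

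Apply Lemma \ref{lem:conc} with $x=CK\eps\le\eps^{3/4}$, together with the net. With probability at least $1-e^{-Kn\eps^2}$, we obtain $\norm{\hat\zeta-\zeta}_{(s)}\le\nu$. Similarly, the random summands of $\langle A,\hat\cM A'\rangle$ have $\psi_1$ norm at most $CN^{10}$. Taking $x=N\eps$ gives, with the same probability,
\begin{equation}\label{eq:operator}
\sup_{A,A'\in\bS}|\langle A,(\hat\cM-\cM)A'\rangle|\le N^{12}\eps\le\ell .
\end{equation}
Together with \eqref{eq:blocks} and \eqref{eq:bias}, these bounds yield $\norm{\hat\zeta-\hat\cM A^*}_{(s)}\le C\ell\eta+\nu$. Thus $B$ is feasible in \eqref{eq:update} when $C_4$ is large.

\medskip\noindent\underline{Step 6: The restricted eigenvalue.}
Let $\norm A=1$ and $|A|_1\le2\sqrt{sd}$. We claim that
\begin{equation}\label{eq:re}
\langle A,\cM A\rangle=E\norm{\hat GA^\top\check W}^2+\norm{\tilde B^\top A}^2\ge c .
\end{equation}
We may assume that $\norm{\tilde B^\top A}\le1/2$. Then $A_\perp=A-BB^\top A$ satisfies $\norm{A_\perp}^2\ge1/2$ and $|A_\perp|_1\le3\sqrt{sd}$.

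In each cell $I$, pack the concentric cube of side $\ell/2$ with disjoint balls $\cO$ of radius $N^{-40}$ and total volume at least $c\ell^d$. Let $t_\cO$ be the center of $\cO$, and put
\[
a_\cO=\hat G_IA^\top\{\hat\Pi_Ib_I(t_\cO)-Bt_\cO\},\qquad\norm{a_\cO}\le CN^4 .
\]
On $\cE\cap\{T\in\cO\}$ we have $\tilde T\in I$. By \eqref{eq:markov} and Step 3, on this event,
\[
\norm{\hat GA^\top\check W-\{G(t_I)A_\perp^\top W-a_\cO\}}\le\ell\norm{A_\perp^\top W}+C\norm{A^\top(\hat W-W)}+CN^{-36}.
\]
Removing the restriction to $\cE$ costs at most $CN^4\Pr(\cE^c)^{1/4}$ in $L^2$. Hence
\[
\norm{\hat GA^\top\check W}_{L^2}\ge\Big[\sum_I\sum_{\cO\subset I}E\big\{\norm{G(t_I)A_\perp^\top W-a_\cO}^21(T\in\cO)\big\}\Big]^{1/2}-C\ell .
\]

The $j$th coordinate inside the norm involves $v=A_\perp\nabla g_j(t_I)$, for which $B^\top v=0$ and $|v|_1\le3L\sqrt{sd}$. Either Condition \ref{c:spread} applies to $v$, or $\norm v^2\le9L^2d/C_0^2=\kappa/\{4H\vol(Q)\}$. The double sum is therefore at least
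\[
c\Big\{\sum_I\ell^d\norm{A_\perp G(t_I)^\top}^2-\frac\kappa4\Big\}\ge c\Big\{\int_Q\norm{A_\perp G(t)^\top}^2dt-C\ell-\frac\kappa4\Big\}\ge c\Big(\frac\kappa4-C\ell\Big),
\]
where the last step uses Condition \ref{c:signal}. This proves \eqref{eq:re}.

By \eqref{eq:blocks} and \eqref{eq:operator}, the same bound holds for $\hat\cM$ with a smaller constant. Lemma \ref{lem:dantzig}, applied with target $B$, now gives $\dist(B^+,B)\le C\lambda$. \qed

\subsection{Proof of Lemma \ref{lem:approx}}

Fix $t$. For a real function $\psi$ with $\sum_y\int\psi(x,y)^2\varphi(x)\,dx\le1$, define
\[
A_y(z)=\int\psi(x,y)\varphi(x-z)\,dx,\qquad D=A_1-A_0,\qquad F(z)=A_0(z)+g(t+z)D(z).
\]
These functions are entire, and the Cauchy--Schwarz inequality gives $|A_y(z)|\le e^{|z|^2/2}$. The integrals of $\psi$ against $p_{t,z}$ and $\dot p_t$ are $F(z)$ and $g'(t)D(0)$, respectively. The dual formula for the distance to a compact convex set in a Hilbert space gives
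\begin{equation}\label{eq:dual}
\min_{\sum_j|w_j|\le\Xi}\Big\|\dot p_t+\sum_jw_jp_{t,z_j}\Big\|_\varphi=\sup_\psi\Big\{|g'(t)D(0)|-\Xi\max_j|F(z_j)|\Big\}.
\end{equation}
Since $|g'(t)D(0)|\le2$, we need only consider $\psi$ with $\max_j|F(z_j)|\le2/\Xi$.

Put $R=c_1\sqrt k$, where $c_1$ is a small absolute constant. Take $k_*$ large enough that $R$ is large. If $|t|>R/100$, then $g'(t)\le e^{-cR^2}$, so \eqref{eq:dual} is at most $2e^{-cR^2}$. Assume from now on that $|t|\le R/100$.

We first bound $F$ on the circle $|z|=R$. Because $|\Phi(z)|\le1+|z|e^{|z|^2/2}$, we have $|F|\le e^{Ck}$ on $|z|=\sqrt k$. Let $F_k$ be the polynomial of degree at most $k$ that interpolates $F$ at $z_0,\dots,z_k$. For $|z|=R$, Hermite's contour formula for the remainder gives
\[
|F(z)-F_k(z)|\le2e^{Ck}\Big(\frac{R+1}{\sqrt k-1}\Big)^{k+1}\le2e^{Ck}(4c_1)^{k+1}\le1 .
\]
Lagrange's formula gives
\[
|F_k(z)|\le\frac2\Xi(R+1)^k\Big(\frac k\delta\Big)^k\frac{2^k}{k!}\le2\Big\{\frac{2e(R+1)}k\Big\}^k\le2 .
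\]
Thus $|F|\le3$ on this circle. Since $g(t+z)D(z)=F(z)-A_0(z)$, it follows that
\[
|D(z)|\max\{1,|g(t+z)|\}\le4e^{R^2/2},\qquad|z|=R .
\]

Next we use the growth of $g$ near the imaginary axis. On the arc $\pi/3\le\arg z\le2\pi/3$,
\[
-\mathrm{Re}\{(t+z)^2\}\ge(0.75-0.51^2)R^2>0.48R^2 .
\]
The classical expansion $1-\Phi(\zeta)\sim\varphi(\zeta)/\zeta$ holds as $|\zeta|\to\infty$, uniformly for $|\arg\zeta|\le0.7\pi$. Applying it at $\zeta=4(t+z)$ gives $\log|g(t+z)|\ge3.6R^2$ on the arc. The arc makes up one sixth of the circle, so subharmonicity of $\log|D|$ yields
\[
\log|D(0)|\le\log4+R^2/2-3.6R^2/6=\log4-R^2/10 .
\]
Hence \eqref{eq:dual} is at most $Ce^{-c_*k}$ for every $t$.

The functions $p_{t,z_j}$ are linearly independent. The minimizer in \eqref{eq:dual} is therefore unique, and hence continuous in $t$. Finally, $\dot p_t$ integrates to zero and each $p_{t,z_j}$ integrates to one. The Cauchy--Schwarz inequality thus gives $|\sum_jw_j|\le Ce^{-c_*k}$. Subtracting this sum from $w_0$ yields all three assertions. \qed

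\end{document}
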